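# Impulse control with i.i.d. random jumps and concave profit: an exact reduction to singular control

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper studies a firm that chooses when to intervene and the law of the resulting jump in its value, but not the jump itself. The firm selects a law $r$ and impulse times $\tau_n$. At $\tau_n$, the logarithm $Y$ of its value receives an independent jump $\Delta_n$ of law $r$. Let $\xi$ be the technology process, $f$ the profit, $c$ the cost and $\beta>0$ the discount rate. A strategy $\alpha$ has mean gain
$$
K(\alpha)=\mathbb E\Big[\int_0^\infty e^{-\beta t}f(\xi_t,Y_t)\,dt-\sum_{n\ge1}e^{-\beta\tau_n}c(\Delta_n)\Big].\tag{1}
$$
This is a variant of the model of R. Amami [1]. Here the jump law does not depend on the state, and the impulses affect neither $\xi$ nor the increments of $Y$ between impulses.

In the examples of [1] the jumps are Gaussian, so an impulse may leave the firm worse off, yet no second impulse can be made at the same instant. We ask what the firm should do after an impulse that goes wrong, and how the law of the jumps enters the answer.

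Assume that the profit is concave, nondecreasing and integrable, and that $r$ has mean $m>0$ and finite variance. Our main contribution is that $r$ then enters through only two objects. These are the unit price $k=\mathbb E\,c(\Delta_1)/m$ and the stationary overshoot $O$ of the random walk with steps $\Delta_n$.

1. In an arbitrary market filtration, the value $\rho$ satisfies $\mathbb E\,\rho(x+O)=\hat\rho(x)$. Here $\hat\rho$ is the value of the singular control problem with profit $\mathbb E f(i,y+O)$ and proportional cost $k$. Moreover, $\rho(x)$ is an explicit integral of single optimal stopping problems (Theorems 3.3 and 3.4).
2. If $Y$ moves between impulses as a Lévy process $X$ and $f$ depends on $Y$ alone, then, outside degenerate cases, it is optimal to repeat impulses at once until $Y$ exceeds a level $s^*$. This level solves $\mathbb E f'(s^*+\overline X+O)=\beta k$, where $\overline X$ is the supremum of $X$ up to an exponential time (Theorem 4.1).
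3. For jumps $m+\sigma Z$ with $Z$ centred and log-concave, $O$ increases in the dispersive order with both $m$ and $\sigma$ (Theorem 4.4). Suppose that, in item 2, $X$ moves down only continuously. Then smaller or less noisy jumps are better from every $x\ge s^*$, provided their unit price is no higher (Corollary 4.5).

J.P. Lepeltier and B. Marchal [12] developed a general theory of impulse control with random outcomes, and R. Korn [10] studied such problems for diffusions. K.L. Helmes, R.H. Stockbridge and C. Zhu [7] prove that $(s,S)$ policies are optimal in long-run average for diffusions with random supplies, assuming every delivery is positive. S. Christensen and T. Sohr [4] use ladder heights of the uncontrolled Lévy process in problems where the impulses are exact.

For a fixed batch size, threshold policies go back to A.F. Veinott [17]. Averaging the cost uniformly over a batch is classical in that literature; see F. Chen [3] and W.T. Huh and G. Janakiraman [8]. This corresponds to $r=\delta_m$.

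The closest earlier result for two-sided jumps is static. M. Woodroofe, H.R. Lerche and R. Keener [19] stop a random walk once under a convex loss, and find a first passage rule determined by the overshoot (see also [5]). Proposition 3.2 is a constrained form of their theorem, for which we give a direct proof. The link between singular control and optimal stopping is classical [2]. We also borrow the Wiener–Hopf method for stopping Lévy processes [13].

To our knowledge, the dynamic equivalence, the resulting solution for jumps of both signs, and the dispersive monotonicity of the overshoot are new.

Section 2 defines the model. Section 3 proves the reduction and an optimality criterion. Section 4 constructs an optimal strategy, compares jump laws and gives an example. Section 5 compares our hypotheses with earlier ones.

## 2. Modelling

The *market* is a filtered probability space $(\Omega^1,(\mathcal H_t),\mathbb P^1)$ satisfying the usual conditions. It carries an adapted càdlàg process $(\xi,X)$ with values in $U\times\mathbb R$, where $U$ is Polish. No Markov property is assumed.

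A second space $(\Omega^2,\mathbb P^2)$ carries the following independent variables:

- the jumps $\Delta_1,\Delta_2,\dots$, of law $r$;
- an initial position $A_0$, integrable and bounded below;
- a variable $\zeta$, uniform on $(0,1)$.

Set
$$
S_n=\Delta_1+\dots+\Delta_n,\qquad A_n=A_0+S_n,\qquad \mathcal E_n=\sigma(A_0,\zeta,\Delta_1,\dots,\Delta_n).
$$
We work on the product space and write $\mathbb E^2$ for integration over $\Omega^2$.

**Definition 2.1.** A *strategy* is a sequence $0\le\tau_1\le\tau_2\le\dots\le\infty$ with $\{\tau_n\le t\}\in\mathcal H_t\otimes\mathcal E_{n-1}$. We put
$$
N_t=\#\{n:\tau_n\le t\},\qquad Y_t=X_t+A_{N_t}.
$$

Thus the firm sees the market and the jumps already made. Equivalently, $N$ is nondecreasing and right-continuous, with $\{N_t\le n\}\in\mathcal H_t\otimes\mathcal E_n$. Impulse times may coincide. Proposition 3.5 examines what happens when they may not.

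The following hypotheses hold throughout.

**Hypothesis 1.** The law $r$ has mean $m>0$ and finite variance. The cost $c\ge0$ is Borel, and $\bar c=\mathbb E\,c(\Delta_1)\in(0,\infty)$. We set $k=\bar c/m$.

**Hypothesis 2.** The function $f:U\times\mathbb R\to\mathbb R$ is Borel, and each $f(i,\cdot)$ is concave and nondecreasing. Its right derivative is $f'(i,\cdot)$.

**Hypothesis 3.** For every $a\in\mathbb R$, $\ \mathbb E\int_0^\infty e^{-\beta t}|f(\xi_t,X_t+a)|\,dt<\infty$.

**Definition 2.2.** A strategy is *admissible* if its expected cost and $\mathbb E\int_0^\infty e^{-\beta t}f^-(\xi_t,Y_t)\,dt$ are finite. The *value* $\rho(A_0)\in(-\infty,\infty]$ is the supremum of (1) over admissible strategies. The gain with no impulse is $\Pi(A_0)$. Both are numbers that depend on the law of $A_0$.

By concavity and Hypothesis 3, $\Pi(A_0)$ is finite.

Let $\Theta$ be the set of nonnegative, nondecreasing, right-continuous, $(\mathcal H_t)$-adapted processes $\theta$ with $\theta_{0-}=0$ and $\mathbb E\int_{[0,\infty)}e^{-\beta t}d\theta_t<\infty$. Since $\Delta_n$ is independent of $\tau_n$, the expected cost of an admissible strategy is
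$$
k\,\mathbb E\int_{[0,\infty)}e^{-\beta t}\,d\theta_t,\qquad\text{where }\theta_t=m\,\mathbb E^2N_t.\tag{2}
$$
By Fubini's theorem and dominated convergence, this process $\theta$ belongs to $\Theta$.

**Definition 2.3.** Let $H$ be the first strictly positive value of $(S_n)$. The *stationary overshoot* $O$ is a variable, independent of the market and the jumps, with law
$$
\Lambda(dy)=\frac{\mathbb P(H>y)}{\mathbb EH}\,dy,\qquad y>0.
$$

We use the following facts from renewal theory [6, Chapters XI–XII]. The variable $O$ is integrable. By Wald's identity, the function
$$
w(u)=m\,\mathbb E\inf\{n\ge0:S_n>u\}
$$
equals $\mathbb EH$ times the renewal function of $H$. It vanishes for $u<0$, is right-continuous, and has linear growth. For $u\ge0$, the first value of $(O+S_n)_{n\ge0}$ above $u$ has the law of $u+O$. Taking expectations gives
$$
\mathbb E\,w(u-O)=u^+,\qquad u\in\mathbb R.\tag{3}
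$$

**Definition 2.4.** Let $\hat f(i,y)=\mathbb Ef(i,y+O)$. The *associated singular control problem* is
$$
\hat\rho(x)=\sup_{\theta\in\Theta}\mathbb E\Big[\int_0^\infty e^{-\beta t}\hat f(\xi_t,x+X_t+\theta_t)\,dt-k\int_{[0,\infty)}e^{-\beta t}\,d\theta_t\Big].\tag{4}
$$

## 3. Optimality criteria

### 3.1. Passage times

This subsection takes place on $\Omega^2$, from which we remove the null set where $S_n\not\to\infty$. Put
$$
T_s=\inf\{n\ge0:A_n>s\},\qquad T_{s-}=\inf\{n\ge0:A_n\ge s\},\qquad W(s)=m\,\mathbb ET_s=\mathbb E\,w(s-A_0).
$$
Then $W(s-)=m\,\mathbb ET_{s-}$.

**Definition 3.1.** For $\theta\ge0$, let $s(\theta)=\inf\{s:W(s)>\theta\}$. With $s=s(\theta)$, set
$$
\nu(\theta)=\begin{cases}T_s&\text{if }W(s-)+\zeta\,\big(W(s)-W(s-)\big)\le\theta,\\ T_{s-}&\text{otherwise.}\end{cases}
$$

This is a stopping time with $m\,\mathbb E\nu(\theta)=\theta$ and $A_{\nu(\theta)}\ge A_0$. It is nondecreasing in $\theta$, because $T_{s-}\le T_s\le T_{s'-}$ for $s<s'$.

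It is also right-continuous in $\theta$. If $\theta<W(s(\theta))$, then $s(\cdot)$ is constant just to the right of $\theta$. If $\theta=W(s(\theta))$, then $\nu(\theta)=T_{s(\theta)}$, and both $s(\cdot)$ and $s\mapsto T_s$ are right-continuous.

**Proposition 3.2.** *Let $N$ be an $(\mathcal E_n)$-stopping time with $m\,\mathbb EN=\theta<\infty$. For every convex $\varphi$,*
$$
\mathbb E\,\varphi(A_N)\ge\mathbb E\,\varphi(A_{\nu(\theta)}).
$$
*If $\varphi$ is strictly convex and the two sides are finite and equal, then $A_N$ and $A_{\nu(\theta)}$ have the same law.*

**Proof.** For every $s$,
$$
T_s\le N+\inf\{n\ge0:A_{N+n}>s\},
$$
with equality if $N\le T_s$. The strong Markov property and $w\ge0$ give
$$
\mathbb E\,w(s-A_N)\ge(W(s)-\theta)^+.\tag{5}
$$
For $N=\nu(\theta)$, this is an equality for every $s$. Indeed, if $s\ge s(\theta)$ then $\nu(\theta)\le T_s$, and if $s<s(\theta)$ both sides vanish.

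By (3), $(y-a)^+=\int w(y-o-a)\,\Lambda(do)$. Integrating (5) at $s=y-o$ therefore gives
$$
D(y):=\mathbb E(y-A_N)^+-\mathbb E(y-A_{\nu(\theta)})^+\ge0.
$$
By Wald's identity, both variables have mean $\mathbb EA_0+\theta$. These two facts characterise the convex order [16, Section 3.A].

When the two expectations are finite, their difference is $\int D(y)\,\varphi''(dy)$. The function $D$ is continuous, and $\varphi''$ has full support if $\varphi$ is strictly convex. Equality then forces $D=0$, so the laws coincide. ∎

### 3.2. Reduction to singular control

For $\theta\in\Theta$, let $\alpha^\theta$ be given by $N_t=\nu(\theta_t)$. It is a strategy, because
$$
\{\nu(\theta_t)\le n\}=\bigcup_{q\in\mathbb Q_+}\{\theta_t<q\}\times\{\nu(q)\le n\}.
$$
It is admissible, because $m\,\mathbb E^2N_t=\theta_t$ and $A_{N_t}\ge A_0$.

**Theorem 3.3.**

1. *Let $\alpha$ be admissible and $\theta_t=m\,\mathbb E^2N_t$. Then $\alpha^\theta$ has the same expected cost as $\alpha$. At each date, its expected profit given the whole market is at least that of $\alpha$. In particular, $K(\alpha^\theta)\ge K(\alpha)$.*
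2. *If $A_0=x+O$, then $K(\alpha^\theta)$ equals the expectation in (4) for every $\theta\in\Theta$. Hence $\rho(A_0)=\hat\rho(x)$.*

**Proof.** 1. Fix $t$ and $\omega^1$ with $\theta_t(\omega^1)<\infty$. Then $N_t(\omega^1,\cdot)$ is an $(\mathcal E_n)$-stopping time with mean $\theta_t(\omega^1)/m$. Apply Proposition 3.2 to $\varphi(a)=-f(\xi_t,X_t+a)$ and integrate in $(t,\omega^1)$. The costs agree by (2).

2. By (3), $W(s)=(s-x)^+$, so $\nu(\theta)=T_{x+\theta}$. Hence $A_{\nu(\theta)}$ has the law of $x+\theta+O$, and $\mathbb E^2f(\xi_t,Y_t)=\hat f(\xi_t,x+X_t+\theta_t)$. Part 1 gives the equality of values. ∎

To treat an arbitrary initial position, introduce the marginal profit
$$
g(i,y)=\mathbb Ef'(i,y+O)=\frac{\mathbb E[f(i,y+H)-f(i,y)]}{\mathbb EH}.
$$
It is continuous and nonincreasing in $y$, and $0\le g(i,y)\le f(i,y)-f(i,y-1)$. For $(\mathcal H_t)$-stopping times $\tau\le\infty$, put
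$$
J(s,\tau)=\mathbb E\Big[\int_\tau^\infty e^{-\beta t}g(\xi_t,X_t+s)\,dt-ke^{-\beta\tau}\Big],\qquad J(s)=\sup_\tau J(s,\tau).
$$
The function $J$ is finite, nonnegative and nonincreasing.

**Theorem 3.4.**

1. *We have $\rho(A_0)=\Pi(A_0)+\int J(s)\,W(ds)$. In particular, for every $x\in\mathbb R$,*
$$
\rho(x)=\Pi(x)+\int_{[0,\infty)}J(x+u)\,w(du),\qquad \int\rho(x+o)\,\Lambda(do)=\hat\rho(x).\tag{6}
$$
2. *Let $\ell$ be a real, nondecreasing, right-continuous, $(\mathcal H_t)$-adapted process such that $\inf\{t:\ell_t\ge s\}$ attains $J(s)$ for every $s$. If the strategy $N_t=T_{\ell_t}$ is admissible, it is optimal.*

**Proof.** Let $B_0=A_0<B_1<\cdots$ be the successive record values of $(A_n)$. Their increments are independent copies of $H$, and $W(ds)=\mathbb EH\sum_j\mathbb P(B_j\in ds)$. Sum the increments of $f$ from $B_j$ to $B_{j+1}$ over the indices with $B_j\le s$. This gives
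$$
\mathbb E^2f(i,y+A_{T_s})-\mathbb E^2f(i,y+A_0)=\int_{(-\infty,s]}g(i,y+a)\,W(da).\tag{7}
$$
The same formula holds for $T_{s-}$ with the open half-line. Mixing the two, the corresponding increment for $\nu(\theta)$ is $\int_0^\theta g(i,y+s(u))\,du$.

1. For $\theta\in\Theta$, let $\tau^u=\inf\{t:\theta_t\ge u\}$. Applying Tonelli's theorem separately to profit and cost, we obtain
$$
K(\alpha^\theta)=\Pi(A_0)+\int_0^\infty J(s(u),\tau^u)\,du.\tag{8}
$$
Since $\int_0^\infty J(s(u))\,du=\int J\,dW$, Theorem 3.3 gives the upper bound.

For the lower bound, fix $\delta,\varepsilon>0$ and $n\ge1$. For $1\le j\le n$, choose a stopping time $\eta_j$ with $J(s(j\delta),\eta_j)\ge J(s(j\delta))-\varepsilon$.

Replace the $\eta_j$ by their increasing rearrangement, which again consists of stopping times. This does not decrease $\sum_jJ(s(j\delta),\eta_j)$. The total cost is unchanged, and at each date the indices with $\eta_j\le t$ become the smallest ones, for which $g$ is largest.

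Now take $\theta_t=\delta\,\#\{j:\eta_j\le t\}$. For $u\in((j-1)\delta,j\delta]$ we have $\tau^u=\eta_j$ and $s(u)\le s(j\delta)$. By (8),
$$
K(\alpha^\theta)\ge\Pi(A_0)+\int_\delta^{(n+1)\delta}J(s(u))\,du-n\delta\varepsilon.
$$
Let $\varepsilon\to0$, then $n\to\infty$, then $\delta\to0$.

The formula just proved is linear in the law of $A_0$. Together with Theorem 3.3(2), this gives (6).

2. By (2) and (7), the gain of this strategy is $\Pi(A_0)+\int J\big(s,\inf\{t:\ell_t\ge s\}\big)\,W(ds)$, which equals $\rho(A_0)$. ∎

We can now measure the effect of forbidding simultaneous impulses.

**Proposition 3.5.**

1. *The value is unchanged if one requires $\tau_n<\tau_{n+1}$ whenever $\tau_n<\infty$.*
2. *Suppose each $f(i,\cdot)$ is strictly concave, $\mathbb P(\Delta_1<0)>0$ and $\Pi(x)<\rho(x)<\infty$. Then no strategy with this property is optimal from $x$.*

**Proof.** 1. The strategies used in the lower bound above have finite gain. It therefore suffices to approximate a strategy $\alpha$ with finite gain. Put $\tau'_1=\tau_1$ and $\tau'_{n+1}=\tau_{n+1}\vee\gamma_n$, where
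$$
\gamma_n=\inf\Big\{t\ge\tau'_n:\int_{\tau'_n}^t\big(1+f^-(\xi_u,X_u+A_n)\big)\,du\ge\varepsilon2^{-n}\Big\}.
$$
The integrand is locally integrable by Hypotheses 2 and 3. So $\alpha'=(\tau_n')$ is a strategy whose finite times increase strictly, and it costs no more than $\alpha$.

The set $D_\varepsilon=\bigcup_n[\tau'_n,\gamma_n)$ has length at most $\varepsilon$. Outside it, $Y'=Y$. On it, the integral of $f^-(\xi,Y')$ is at most $\varepsilon$. Thus
$$
K(\alpha')\ge K(\alpha)-\varepsilon-\mathbb E\int_{D_\varepsilon}e^{-\beta t}f^+(\xi_t,Y_t)\,dt,
$$
and the last term tends to $0$ with $\varepsilon$.

2. An optimal strategy gives equality in Proposition 3.2 for almost every $(t,\omega^1)$. Hence $A_{N_t}\ge x$ almost surely, for almost every $t$. On $\{\Delta_1<0\}$, the interval $[\tau_1,\tau_2)$ must therefore be empty almost surely.

Since $\rho(x)>\Pi(x)$, we have $\mathbb P(\tau_1<\infty)>0$. As $\Delta_1$ is independent of $\tau_1$, it follows that $\mathbb P(\tau_1=\tau_2<\infty)>0$. ∎

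## 4. An optimal strategy

In this section $f$ does not depend on $i$, and $X$ is an $(\mathcal H_t)$-Lévy process with $X_0=0$. We assume
$$
f'(+\infty)<\beta k<f'(-\infty).\tag{9}
$$
If instead $\beta k\ge f'(-\infty)$, then $J=0$ and $\rho=\Pi$.

Let $\mathbf e$ be an independent exponential time of rate $\beta$. Let $\overline X$ and $\underline X$ be the supremum and infimum of $X$ on $[0,\mathbf e]$. By the Wiener–Hopf factorisation [11, Chapter 6], $X_{\mathbf e}$ has the law of the sum of independent copies of $\overline X$ and $\underline X$. Define
$$
\Gamma(y)=\mathbb Ef'(y+\overline X+O)-\beta k.
$$
This function is finite, continuous and nonincreasing. By (9), it has a largest zero $s^*$.

**Theorem 4.1.** *From every $x$, it is optimal to make an impulse whenever $Y\le s^*$ and to repeat it at once until $Y>s^*$. Formally, this strategy is $N_t=T_{\ell_t}$ with $\ell_t=s^*-\inf_{u\le t}X_u$. The value is*
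$$
\rho(x)=\Pi(x)+\frac1\beta\int_{[0,\infty)}\mathbb E\,\Gamma^+(x+u+\underline X)\,w(du).\tag{10}
$$

**Proof.** By (9), $f(y)\to-\infty$ at least linearly as $y\to-\infty$. Hypothesis 3 then gives $\mathbb EX_{\mathbf e}^-<\infty$, and the factorisation gives $\mathbb E|\underline X|<\infty$. So the expected cost $k\,\mathbb E\,w(s^*-x-\underline X)$ is finite. Since also $A_{N_t}\ge x$, the strategy is admissible.

Put $q(y)=\mathbb E\,g(y+X_{\mathbf e})-\beta k$. The factorisation gives $q(y)=\mathbb E\,\Gamma(y+\underline X)$. By the strong Markov property and the lack of memory of $\mathbf e$,
$$
\beta J(s,\tau)=\mathbb E\big[e^{-\beta\tau}q(s+X_\tau);\tau<\infty\big]
=\mathbb E\Big[\Gamma\Big(s+\inf_{[\tau,\mathbf e]}X\Big);\tau\le\mathbf e\Big]\le\mathbb E\,\Gamma^+(s+\underline X).
$$
Take $\tau=\inf\{t:\ell_t\ge s\}$, so that $\{\tau\le\mathbf e\}=\{s+\underline X\le s^*\}$. We have $X_t>s^*-s$ for $t<\tau$. By quasi-left-continuity, $X_\tau\le s^*-s$ almost surely on $\{\tau<\infty\}$.

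Hence $\inf_{[\tau,\mathbf e]}X=\underline X$ on $\{\tau\le\mathbf e\}$, and the inequality above is an equality. Theorem 3.4 concludes the proof. ∎

It remains to choose the law $r$. The density of $\Lambda$ is nonincreasing, so its quantile function $Q$ is continuous on $[0,1)$, with $Q(0)=0$. For a second law $\tilde r$, we write $O\preceq\tilde O$ if $\tilde Q-Q$ is nondecreasing. This is the *dispersive order* [16, Section 3.B].

**Proposition 4.2.** *Suppose $X$ has no negative jumps and is not nondecreasing. Let $r$ and $\tilde r$ satisfy Hypothesis 1 and (9). If $k\le\tilde k$ and $O\preceq\tilde O$, then $s^*\ge\tilde s^*$, and $\rho(x)\ge\tilde\rho(x)$ for every $x\ge s^*$.*

**Proof.** Since $Q\le\tilde Q$, we have $\Gamma\ge\tilde\Gamma$, and hence $s^*\ge\tilde s^*$.

Here $-\underline X$ is exponential with some rate $\lambda>0$ [11]. Thus
$$
e^{\lambda s}q(s)=\lambda\int_{-\infty}^se^{\lambda z}\Gamma(z)\,dz
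$$
is maximal at $s^*$. For $y\ge s^*$, we also have $\mathbb E\,\Gamma^+(y+\underline X)=e^{-\lambda(y-s^*)}q(s^*)$. By (3), $\int e^{-\lambda u}w(du)=1/(\lambda\,\mathbb Ee^{-\lambda O})$.

Put $\pi(y)=\mathbb Ef'(y+X_{\mathbf e})/\beta$. For $x\ge s^*$, formula (10) becomes
$$
\rho(x)=\Pi(x)+Ce^{-\lambda x},\qquad C=\max_s\frac{\mathbb E\,\pi(s+O)-k}{\lambda\,\mathbb E\,e^{-\lambda(s+O)}},\tag{11}
$$
with the maximum attained at $s^*$. We must show that $C\ge\tilde C$.

Let $h(y)=\pi(y)-\tilde k-\lambda\tilde Ce^{-\lambda y}$, so that $\mathbb E\,h(\tilde s^*+\tilde O)=0$. The function $\phi(y)=\mathbb Ef'(y+\overline X)/\beta$ is nonincreasing, and
$$
\pi(y)=\lambda e^{-\lambda y}\int_{-\infty}^ye^{\lambda z}\phi(z)\,dz.
$$
Therefore $h$ is locally absolutely continuous with derivative $h'=\lambda(\phi-\tilde k-h)$, and $d(e^{\lambda y}h')=\lambda e^{\lambda y}\,d\phi\le0$. It follows that $h$ is quasi-concave. By (9), $h(+\infty)<0$.

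The function $u\mapsto h(\tilde s^*+\tilde Q(u))$ extends continuously to $[0,1]$ and has integral zero. Its maximum is nonnegative, so it is attained at some $u_0$ with $\tilde Q(u_0)<\infty$. Set $s=\tilde s^*+\tilde Q(u_0)-Q(u_0)$.

Since $Q$ and $\tilde Q-Q$ are nondecreasing, $s+Q(u)$ lies between $\tilde s^*+\tilde Q(u)$ and $\tilde s^*+\tilde Q(u_0)$. Quasi-concavity gives $h(s+Q(u))\ge h(\tilde s^*+\tilde Q(u))$. Hence $\mathbb E\,h(s+O)\ge0$. Since $k\le\tilde k$, (11) yields $C\ge\tilde C$. ∎

To apply this proposition, we need to order overshoots. The main step is a bound on the Green function of the walk.

**Lemma 4.3.** *Let $p$ be a log-concave probability density with mean $m>0$, and let $G=\sum_{n\ge1}p^{*n}$. Then $G(z)\le1/m$ for every $z<0$.*

**Proof.** Say that a function or signed measure has *type* $(-,+)$ if it is nonpositive to the left, and nonnegative to the right, of some point of $[-\infty,\infty]$.

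Convolution with $p$ preserves this type, when the convolutions are finite. This is the variation-diminishing property [9], and we recall the argument. Log-concavity gives
$$
p(z'-u)\,p(z-u')\le p(z-u)\,p(z'-u')\qquad(z<z',\ u\le u').
$$
For $\mu$ of type $(-,+)$, integration against $\mu^-(du)\,\mu^+(du')$ yields
$$
(p*\mu^-)(z')\,(p*\mu^+)(z)\le(p*\mu^-)(z)\,(p*\mu^+)(z').
$$
So $(p*\mu)(z)>0$ implies $(p*\mu)(z')\ge0$.

The density $p$ is bounded and unimodal, hence directly Riemann integrable. By the renewal theorem on the line [6, XI.9], $G$ is bounded, $G(-\infty)=0$ and $G(+\infty)=1/m$.

Let $z_0<0$ and $0<a<G(z_0)$. Choose $z_1$ such that $G<a$ on $(-\infty,z_1)$, and put
$$
h_n(z)=G(z)-a\,\mathbb P(S_n>z-z_1),\qquad n\ge0.
$$
Then $h_0$ has type $(-,+)$. Since $G=p+p*G$, we have $h_{n+1}=p*(h_n+\delta_0)$.

Suppose $h_n$ has type $(-,+)$. As $h_n(z_0)\ge G(z_0)-a>0$, its change of sign occurs at or before $z_0<0$. Adding $\delta_0$ therefore preserves the type, and $h_{n+1}$ has type $(-,+)$.

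By induction, $h_n\ge0$ on $(z_0,\infty)$ for all $n$. Letting $n\to\infty$ gives $G\ge a$ there. Letting $z\to\infty$ then gives $a\le1/m$. ∎

**Theorem 4.4.** *Let $Z$ be centred with a log-concave density. Let $O_{m,\sigma}$ be the stationary overshoot for the jumps $m+\sigma Z$. If $0<m\le\tilde m$ and $0<\sigma\le\tilde\sigma$, then $O_{m,\sigma}\preceq O_{\tilde m,\tilde\sigma}$.*

**Proof.** By scaling, $Q_{m,\sigma}=\sigma Q_{m/\sigma,1}$. It thus suffices to take $\sigma=1$ and show that $\partial_mQ(u)$ and $Q(u)-m\,\partial_mQ(u)$ are nondecreasing in $u\in(0,1)$.

1. Let $M=\min_{n\ge1}S_n$, attained at an almost surely unique index $\kappa$. Put
$$
L(y)=\mathbb P(M>y),\qquad R(m,y)=\mathbb E(M-y)^+=\int_0^\infty L(y+z)\,dz.
$$
The overshoot has density $L(y)/m$ on $(0,\infty)$ [18, Chapter 2]. So $y=Q(u)$ is determined by $R(m,y)=m(1-u)$, and $L(y)>0$ at this point.

By Prékopa's theorem [15], $y\mapsto\mathbb P(S_1>y,\dots,S_n>y)$ is log-concave. Its limit $L$ is then log-concave too. Hence $L(y+z)/L(y)$ is nonincreasing in $y$ for each $z>0$.

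2. Write $(\kappa,M)=(1+\kappa',\Delta_1+M')$. Here $(\kappa',M')$ is the time and value of the minimum over $n\ge0$ of an independent copy of the walk.

The pair $(\kappa',M')$ is a geometric sum of descending ladder steps. By the Spitzer–Baxter identity [6, XVIII.3], it is compound Poisson with Lévy measure $n^{-1}\mathbb P(S_n\in dz)$ on $\{n\ge1,\ z<0\}$. The Poisson size-bias formula gives, for Borel $\psi\ge0$,
$$
\mathbb E[\kappa'\psi(M')]=\int_{-\infty}^0\mathbb E\,\psi(M'+z)\,G(z)\,dz.
$$
In particular, $\mathbb E\kappa'=\sum_n\mathbb P(S_n<0)$, which is finite because $Z$ has exponential tails. Taking $\psi(z)=\mathbb P(\Delta_1+z>y)$, we obtain
$$
\mathbb E[\kappa;M>y]=L(y)+\int_0^\infty G(-z)\,L(y+z)\,dz.\tag{12}
$$

3. Realise all the walks as $S_n=nm+Z_1+\dots+Z_n$. Then $M$ is concave in $m$, and at each fixed $m$ it almost surely has derivative $\kappa$. Near $m$, its difference quotients are dominated by the integrable index $\kappa$ associated with $m/2$.

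The law of $M$ has no atoms. By dominated convergence, $R$ is therefore $C^1$, with $\partial_mR=\mathbb E[\kappa;M>y]$ and $\partial_yR=-L(y)$. The implicit function theorem and (12) give, at $y=Q(u)$,
$$
\partial_mQ=\frac{\partial_mR-R/m}{L(y)}=1-\int_0^\infty\Big(\frac1m-G(-z)\Big)\frac{L(y+z)}{L(y)}\,dz.
$$
The weight $1/m-G(-z)$ is nonnegative by Lemma 4.3. By step 1, this expression is nondecreasing in $y$. The same formula gives
$$
Q-m\,\partial_mQ=\mathbb E[M\mid M>y]-m-m\int_0^\infty G(-z)\frac{L(y+z)}{L(y)}\,dz,
$$
which is also nondecreasing in $y$. ∎

Log-concavity cannot simply be dropped. For $Z=\pm1$ with equal probabilities, the density of $\Lambda$ near $0$ is $1/2$ when $m=1$ and $2/3$ when $m=3/2$. So the small quantiles decrease.

**Corollary 4.5.** *Let $X$ be as in Proposition 4.2 and $Z$ as in Theorem 4.4. Let $r$ and $\tilde r$ be the laws of $m+\sigma Z$ and $\tilde m+\tilde\sigma Z$. Suppose both satisfy Hypothesis 1, $r$ satisfies (9), and*
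$$
m\le\tilde m,\qquad 0<\sigma\le\tilde\sigma,\qquad k\le\tilde k.
$$
*Then $\rho\ge\tilde\rho$ on $[s^*,\infty)$.*

*In particular, let the firm choose one law $\mathcal N(m,1)$ with $0<\underline m\le m\le\overline m$. Suppose $k$ is nondecreasing in $m$ and (9) holds at $\underline m$. Then the law $\mathcal N(\underline m,1)$, used with its threshold $s^*$, is optimal from every $x\ge s^*$.*

**Proof.** If $\beta\tilde k\ge f'(-\infty)$, then $\tilde\rho=\Pi\le\rho$. Otherwise $\tilde r$ satisfies (9), and we combine Proposition 4.2 with Theorem 4.4. ∎

**Example 4.6.** Let $X$ be a Brownian motion with drift $b$ and volatility $v>0$. Let $-\lambda<0<\lambda_+$ be the roots of $v^2z^2/2+bz=\beta$. Take $r=\mathcal N(m,1)$ and $c(z)=z^2/(1+z^2)$, as in the last example of [1]. Let $f(y)=-e^{-\gamma y}/\gamma$ with $0<\gamma<\lambda$, a power utility of the firm's value. Hypotheses 1–3 and (9) hold.

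The variable $\overline X$ is exponential with rate $\lambda_+$. The Spitzer–Baxter identity gives
$$
\mathbb Ee^{-\gamma O}=\frac1{\gamma m}\exp\Big(-\sum_{n\ge1}\frac1n\,\mathbb Ee^{-\gamma S_n^+}\Big).
$$
With $\Phi$ the standard normal distribution function, the optimal threshold is therefore
$$
s^*=\frac1\gamma\log\frac{\lambda_+}{\beta\bar c\,\gamma(\lambda_++\gamma)}-\frac1\gamma\sum_{n\ge1}\frac{\Phi(-m\sqrt n)+e^{n\gamma(\gamma/2-m)}\,\Phi\big((m-\gamma)\sqrt n\big)}{n}.
$$
By (10), $\rho(x)>\Pi(x)$ for every $x$.

Now suppose $\gamma\ge2m$, so that $(e^{-\gamma A_n})$ is a submartingale. By optional stopping, a strategy for which each $N_t$ is bounded has gain at most $\Pi(x)$. Any cap on the number of impulses thus destroys the whole benefit of intervening, and so does any fixed minimal delay between them. In particular, the values with at most $n$ impulses do not converge to $\rho$.

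## 5. Comparison of hypotheses

Lepeltier and Marchal [12] exclude simultaneous impulses through two assumptions: stability of the kernels under composition, and a strict triangle inequality for the cost. Amami [1] dispenses with both and restricts the strategies instead. We use neither assumption. Proposition 3.5 shows that forbidding simultaneous impulses preserves the value but can prevent it from being attained.

The hypotheses of [1] concern compactness and continuity, and they require a bounded profit. Our profit is concave, hence unbounded below unless constant. So Proposition 3.5 does not formally contradict the existence theorem of [1], and our results do not cover the exponential and arctangent profits used there.

The model of [1] also allows state-dependent coefficients and kernels, and impulses that change the drift and volatility. We do not treat these, because our rearrangement needs the market to be independent of the jumps. In exchange, Section 3 needs no Markov structure. As in [1], one law is used for all impulses.

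Helmes, Stockbridge and Zhu [7] allow general diffusions and a choice of order size, but require positive deliveries. Our jumps may have either sign. This is why the ladder height $H$, rather than the jump itself, determines the solution.

For singular control of a general Lévy process, K. Noba and K. Yamazaki [14] characterise the optimal barrier by $\mathbb Ef'(s+\overline X)=\beta k$, in our notation. They allow non-monotone $f$, under growth and moment conditions. Theorem 4.1 shows that random indivisible impulses add exactly the independent term $O$ to this equation.

## 6. Conclusion

For a concave nondecreasing profit, i.i.d. jumps with positive mean and finite variance, and an exogenous market, impulse control reduces exactly to singular control with an overshoot-averaged profit. In a Lévy market, the firm should answer a failed impulse with another one, at once, until it passes an explicit level.

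The conclusion of [1] announces that smaller jumps are more profitable in an example with deterministic dates. Corollary 4.5 proves a counterpart with optimally chosen dates, for log-concave jumps whose unit price does not decrease with their size and a Lévy market without negative jumps. Two cases remain open: impulses that alter the dynamics of the market, and a new choice of law at each impulse.
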